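# Replicated Marginal Sensitivity Model and Bounds: When Two, Three or Four Measurements Identify the Outcome Side of Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced marginal sensitivity models tighten causal bounds by limiting how far an unmeasured confounder can shift the outcome distribution, but the analyst must supply the limit. We show when it can be identified from data instead. The outcome is measured several times, independently and identically given the confounder, whose effect on the outcome is otherwise unrestricted. Four replicates identify the distribution of the latent outcome laws under a completeness condition that is itself a property of the observed distribution. We then find the exact number needed when the observed distribution belongs to either of two classes. The first consists of compactly supported mixtures of a natural exponential family on an interval or on infinitely many consecutive integers. The second consists of sub-Gaussian mixtures of a log-concave location family. In both, $2+b$ replicates suffice, where $b\in\{0,1,2\}$ counts the directions in which the density ratio of the family is bounded. Fewer replicates give strictly wider sharp bounds whenever the mixing distribution is atomless and its support is an interval. We also give an explicit four-replicate bound that is valid without completeness, and confidence limits that need only a moment bound.

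## 1 Introduction

Consider an observational study with covariates $X$, a binary treatment $T$ and potential outcomes $(Y^0,Y^1)$, of which $Y=Y^T$ is observed. The targets are the means $\mu^t=E(Y^t)$ and the average treatment effect (ATE), $\mu^1-\mu^0$. If an unmeasured confounder $U$ is present, these can in general only be bounded.

The marginal sensitivity model (MSM) of Tan (2006) obtains bounds by limiting the effect of $U$ on the odds of treatment. Its worst case is a confounder determined by the outcome itself, which is often implausible. Zhang, Xu and Tan (2025a,b) therefore add a constraint on the effect of $U$ on the outcome. Their enhanced models, eMSM and deMSM, shrink the MSM bounds by a factor $\delta\in[0,1]$. With one outcome per unit, every value of $\delta$ is compatible with the data.

This paper asks when the outcome side can be learned. We study the replicated MSM (rMSM), in which each unit provides $m$ outcomes that are independent and identically distributed (i.i.d.) given $(X,U)$. Classical identification theorems for repeated measurements do not answer the question. They compare the truth only with competitors that have additive errors or satisfy a rank condition, whereas a sensitivity bound must allow for every confounder.

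Our findings hold against all competitors.

1. Four replicates identify the outcome side under a completeness condition on the observed distribution (Proposition 2).
2. For the exponential-family and location mixtures specified in Section 3.2, the exact number is **two plus the number of directions in which the density ratio is bounded** (Proposition 3). It is two for normal errors, three for Poisson counts and four for logistic errors.
3. There is a four-replicate bound that is the mean of an explicit statistic and remains valid when completeness fails (Propositions 4 and 5).

The treatment sensitivity parameters must still be specified, and the ATE generally remains partially identified under rMSM.

## 2 Notations and related models

We work within one stratum of $X$, which is suppressed. The main text treats $\nu^1=E(Y^1\mid T=0)$, from which $\mu^1=E\{TY+(1-T)\nu^1\}$. The Supplement covers $\mu^0$ and the ATE. Throughout, $0<P(T=1)<1$ and $E|Y|<\infty$.

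In the form used by Dorn and Guo (2023), MSM assumes
$$
(Y^0,Y^1)\perp T\mid U,\qquad \lambda(U)=\frac{dP(U\mid T=0)}{dP(U\mid T=1)}\in[\Lambda_1,\Lambda_2]. \tag{1}
$$
We take $0<\Lambda_1<1<\Lambda_2<\infty$. Put $\tau=(\Lambda_2-1)/(\Lambda_2-\Lambda_1)$ and $\rho_\tau(y,q)=\tau(y-q)_++(1-\tau)(q-y)_+$. A bound is *sharp* if it is the supremum or infimum over all full-data distributions that satisfy the model and reproduce the observed distribution.

The deMSM of Zhang et al. (2025b) adds the outcome constraint
$$
\frac{dP(Y^1\mid U)}{dP(Y^1\mid T=1)}\in[\Gamma_1,\Gamma_2], \tag{2}
$$
while eMSM constrains $E(Y^1\mid U)$. For $\tau\ge1/2$, $\Gamma_1=1-\delta$ and $\Gamma_2=1+\delta\tau/(1-\tau)$, they show that the deMSM sharp upper bound of $\nu^1$ is
$$
E(Y\mid T=1)+\delta(\Lambda_2-\Lambda_1)\min_qE\{\rho_\tau(Y,q)\mid T=1\}. \tag{3}
$$
This is also the bound under their recommended eMSM. The case $\delta=1$ is the MSM bound (Dorn and Guo, 2023; Tan, 2024).

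Other work informs sensitivity analysis through clustering (Hansen et al., 2014), twin concordance (Knaeble et al., 2024) or an instrument (Olivas-Martinez and Tchetgen Tchetgen, 2026). Ohnishi and Li (2026) calibrate an outcome parameter against residual variation, but keep it as an input.

The closest mathematical results concern mixtures. Kotlarski (1967) uses two measurements with additive independent errors. Hu and Schennach (2008) and Allman et al. (2009) use three, under completeness or rank conditions. Vandermeulen and Scott (2019) remove the rank restriction on competitors for *finite* mixtures. They show that four draws determine a mixture with linearly independent components, and that two suffice for jointly irreducible components. Proposition 2 extends their four-draw theorem to arbitrary mixing distributions, by the flat-extension idea of Curto and Fialkow (1996).

Proposition 3, our main result, needs different arguments. They borrow the Phragmén–Lindelöf step of Hardy (1933) and the Liouville device of Rosenblum (1958). We claim no priority for the case of jointly normal observations. It is close to the extremality of Gaussians among positive, positive definite functions (Jaming et al., 2009), and we recall it being stated as a Gaussian rigidity theorem for exchangeable sequences.

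## 3 Proposed sensitivity model and bounds

### 3.1 Replicated marginal sensitivity model

Let each potential outcome be a vector $(Y^t_1,\dots,Y^t_m)$, and let $\mu^t$ and $\nu^1$ refer to any one coordinate. The rMSM assumes (1) for these vectors, together with
$$
Y^t_1,\dots,Y^t_m\ \text{ are i.i.d. given }U,\qquad t=0,1. \tag{4}
$$
Constraint (2) is not imposed.

Assumption (4) holds by design if treatment is assigned to clusters, $U$ describes the whole cluster, and $m$ members are sampled with replacement. For repeated assays or episodes it is a substantive assumption. In every case $U$ includes all that the replicates share, and (1) refers to this $U$.

Let $F_U$ be the law of $Y^1_1$ given $U$, and let $G^*$ be the distribution of $F_U$ among the treated. We call $G^*$ the *outcome side* of the confounder. The data place it in
$$
\mathcal G_m=\Big\{G:\ \int F^{\otimes m}\,dG(F)=P(Y_1,\dots,Y_m\mid T=1)\Big\},
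$$
where $G$ ranges over all distributions on the space of probability laws on $\mathbb R$. Write $\eta(F)=\int y\,dF$ and
$$
L_\tau(G)=\min_q\int\rho_\tau\{\eta(F),q\}\,dG(F),\qquad L_{\tau,m}=\sup_{G\in\mathcal G_m}L_\tau(G).
$$

### 3.2 Population sharp bounds

**Proposition 1 (Sharp bounds).** *Under rMSM, the sharp bounds of $\nu^1$ are*
$$
\nu^{1-}=E(Y_1\mid T=1)-(\Lambda_2-\Lambda_1)L_{1-\tau,m},\qquad
\nu^{1+}=E(Y_1\mid T=1)+(\Lambda_2-\Lambda_1)L_{\tau,m}.
$$
*If $G^*$ is known, the sharp bounds have $L_{1-\tau}(G^*)$ and $L_\tau(G^*)$ in place of the suprema.*

We call the latter the *oracle bounds*. For $m=1$, Jensen's inequality shows that the worst $G$ consists of point masses, and the MSM bounds are recovered. The question is how large $m$ must be to reach the oracle bounds.

For bounded measurable $g$ on $\mathbb R^k$, put $\bar g(F)=\int g\,dF^{\otimes k}$, and let $\mathcal H_k$ be the space of these functions. Call $G$ *complete of order $k$* if $\mathcal H_k$ is dense in $L^2(G)$. Order one is the usual $L^2$-completeness: no nonzero $\psi\in L^2(G)$ satisfies $\int F\,\psi(F)\,dG(F)=0$.

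**Proposition 2 (Identification under completeness).** *Assume rMSM with $m\ge2k+2$. If some $G\in\mathcal G_m$ is complete of order $k$, then $\mathcal G_m=\{G\}$, and the sharp bounds equal the oracle bounds. Such a $G$ exists if and only if, for every bounded $g$ on $\mathbb R^{k+1}$,*
$$
\inf_h E\big\{(g-h)(Y_1,\dots,Y_{k+1})\,(g-h)(Y_{k+2},\dots,Y_{2k+2})\mid T=1\big\}=0, \tag{5}
$$
*where $h$ ranges over bounded functions of the first $k$ arguments.*

For $k=1$ this takes four replicates. Condition (5) involves only the observed distribution. We do not claim that it can be tested uniformly (compare Canay et al., 2013), and the inference in Section 3.3 needs no such test.

To obtain exact numbers, suppose that the observed distribution can be written as
$$
P(Y_1,\dots,Y_m\mid T=1)=\int F_\theta^{\otimes m}\,dH(\theta) \tag{6}
$$
in one of the following two ways.

- **(E) Exponential family.** Here $dF_\theta(y)=e^{\theta y-A(\theta)}d\kappa(y)$. The support of $\kappa$ is a nondegenerate interval or an infinite set of consecutive integers. The support of $H$ is a compact subset of the interior of the natural parameter space.
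- **(L) Location family.** Here $F_\theta$ is the law of $\theta+\varepsilon$, where $\varepsilon$ has a log-concave density, and $\int e^{c\theta^2}dH<\infty$ for some $c>0$.

Let $G_H$ be the law of $F_\theta$ under $H$. For $\theta<\theta'$, let $b\in\{0,1,2\}$ count how many of the two inequalities
$$
F_{\theta'}\le C\,F_\theta,\qquad F_\theta\le C\,F_{\theta'} \tag{7}
$$
hold between measures for some finite $C$. In both classes, $b$ does not depend on $(\theta,\theta')$.

**Proposition 3 (Exact number of replicates).** *Assume rMSM, and suppose that (6) holds with (E) or (L).*

*(a) If $m\ge2+b$, then $\mathcal G_m=\{G_H\}$. Hence $G^*=G_H$, and the sharp bounds equal the oracle bounds.*

*(b) If $m<2+b$, and $H$ is atomless with an interval as its support, then $L_{\tau,m}>L_\tau(G_H)$ for every $\tau\in(0,1)$. Hence both sharp bounds lie strictly outside the oracle bounds for $G_H$.*

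| $b$ | Replicates | Examples of (E) | Error laws in (L) |
|---|---|---|---|
| 0 | 2 | normal | normal, uniform |
| 1 | 3 | Poisson, negative binomial, gamma | Gumbel, exponential |
| 2 | 4 | any family with support $[0,1]$ | Laplace, logistic |

Four remarks clarify the scope of this result.

First, (6) describes the observed distribution and does not restrict the confounder. Competitors may have any dimension, and their errors may change in scale or shape with $U$. Part (a) excludes all of them.

Second, bounded density ratios are what allow a confounder to hide. If $F\le CF'$, the segment from $F$ to $F'$ can be extended beyond $F'$ without producing negative probabilities. In classes (E) and (L), each direction of extension costs exactly one replicate.

Third, the sufficiency proof for (L) applies to any error law with finite mean. Four replicates always suffice. Three suffice if $E(e^{s\varepsilon})$ is finite for all $s>0$ or for all $s<0$, and two suffice if it is finite for all $s$.

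Fourth, some richness of the outcome is necessary. If $Y$ is binary and $\eta$ is atomless with interval support under $G^*$, then no finite $m$ attains the oracle bounds (Supplement II.4).

### 3.3 Considerations in application of rMSM

With four replicates, the optimization over $\mathcal G_m$ can be avoided. Choose bounded functions $g,h$ on $\mathbb R$ and constants $q\in\mathbb R$ and $c>0$. Define
$$
R_{jk}=Y_j-q-g(Y_j)g(Y_k)+h(Y_j)h(Y_k),
$$
$$
S=\tau g(Y_1)g(Y_2)+(1-\tau)h(Y_1)h(Y_2)+\frac{R_{12}R_{34}}{2c}+\frac c2. \tag{8}
$$

**Proposition 4 (Explicit bound).** *Assume rMSM with $m\ge4$ and $E(Y_1^2\mid T=1)<\infty$. Then $L_{\tau,m}\le E(S\mid T=1)$ for every choice of $(g,h,q,c)$. If $\mathcal H_1$ is dense in $L^4(G^*)$, as it is under (E) or (L), then the infimum over these choices equals $L_\tau(G^*)$.*

One aims for $\bar g^2\approx(\eta-q)_+$ and $\bar h^2\approx(q-\eta)_+$, for instance under a working random-effects model. The product $R_{12}R_{34}$ estimates the squared latent residual without bias. A poor working model therefore loosens the bound but cannot invalidate it.

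For inference, suppose that $n$ independent treated units are observed, and fix $\tau,\alpha\in(0,1)$.

**Proposition 5 (Confidence limits).** *Assume rMSM.*

*(a) For any $m$ and known $M$, there is an upper limit $\hat L_n$ with the following properties. Whenever $E(Y_1^2\mid T=1)\le M$, we have $P(\hat L_n\ge L_{\tau,m})\ge1-\alpha$ for all $n$, and $\hat L_n\to L_{\tau,m}$ almost surely.*

*(b) For $m=4$, there is a limit with this coverage whenever $E(Y_1^4\mid T=1)\le10$, for which*
$$
E(\hat L_n-L_{\tau,4})_+=O(\log\log n/\log n)
$$
*uniformly over (6) with $F_\theta=N(\theta,1)$ and $H$ supported in $[-1,1]$. This rate cannot be improved, even if coverage is required only within that normal submodel.*

By (a), the bounds of Proposition 3 can be estimated consistently without assuming (6). The rate in (b) is slow, but knowing the error law would not improve it.

## 4 Implications about deMSM and related models

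First, whenever $G^*$ is identified, so are the tightest valid outcome parameters of deMSM and eMSM for this $U$, because they are functionals of $G^*$. Moreover, for a nonconstant outcome, $\nu^{1+}$ has the form (3) with the identified factor $\delta=L_{\tau,m}/L_{\tau,1}$.

For example, suppose that two replicates are jointly normal among the treated, with correlation $r\in(0,1)$. Proposition 3 forces $\eta$ to be normal with variance $r\operatorname{var}(Y_1\mid T=1)$. Hence
$$
\delta=\sqrt r
$$
for both bounds and every $(\Lambda_1,\Lambda_2)$. Applying MSM to the average of the replicates gives the factor $\sqrt{(1+r)/2}$ instead. At $r=0.1$ these factors are $0.32$ and $0.74$. Constraint (2) holds in this example only with $(\Gamma_1,\Gamma_2)=(0,\infty)$, so by itself it gives no shrinkage.

Second, a confounder that does satisfy (2) is among the hardest to identify.

**Proposition 6 (Three replicates under deMSM).** *Assume rMSM.*

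*(a) Suppose that a single replicate satisfies (2) with $\Gamma_1>0$ and $\Gamma_2<\infty$, and that $\eta$ is atomless with interval support under $G^*$. Then $L_{\tau,3}>L_\tau(G^*)$ for all $\tau\in(0,1)$.*

*(b) For any $\tau\in(0,1)$, $\Gamma_1<1<\Gamma_2$ and $N<\infty$, there is a $G^*$ satisfying (2) for which $L_{\tau,3}\ge N L_{\tau,4}>0$.*

Lastly, the uniqueness results also apply to replicated proxies of a confounder, with a single integrable outcome.

**Proposition 7 (Replicated proxies).** *Let $U$ take values in a standard Borel space, with $(Y^0,Y^1)\perp T\mid U$ and $0<P(T=1\mid U)<1$. Given $U$, let $W_1,\dots,W_m$ be i.i.d. and independent of $(T,Y^0,Y^1)$. Suppose that $u\mapsto P(W_1\mid U=u)$ is injective. If the law of $(W_1,\dots,W_m)$ has a representation as in Proposition 2 or 3(a), with $m$ as required there, then the ATE is point identified.*

Proximal identification usually assumes completeness with respect to the latent $U$ (Miao et al., 2018). With replicated proxies, injectivity and a condition on the observed distribution can take its place.

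## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81:2535–2559.

Curto, R. E. and Fialkow, L. A. (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568).

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118:2645–2657.

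Hansen, B. B., Rosenbaum, P. R., and Small, D. S. (2014). Clustered treatment assignments and sensitivity to unmeasured biases in observational studies. *Journal of the American Statistical Association*, 109:133–144.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8:227–231.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Jaming, P., Matolcsi, M., and Révész, S. G. (2009). On the extremal rays of the cone of positive, positive definite functions. *Journal of Fourier Analysis and Applications*, 15:561–582.

Knaeble, B., Osting, B., and Tshiaba, P. (2024). Partial identification of the average treatment effect with stochastic counterfactuals and discordant twins. arXiv preprint.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76.

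Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

Ohnishi, Y. and Li, F. (2026). Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.

Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Rosenblum, M. (1958). On a theorem of Fuglede and Putnam. *Journal of the London Mathematical Society*, 33:376–377.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101:1619–1637.

Tan, Z. (2024). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. *Journal of the Royal Statistical Society Ser. B*, 86:1339–1363.

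Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47:2704–2733.

Zhang, Y., Xu, W., and Tan, Z. (2025a). Enhanced marginal sensitivity model and bounds. arXiv:2504.08301.

Zhang, Y., Xu, W., and Tan, Z. (2025b). Distributionally enhanced marginal sensitivity model and bounds. arXiv preprint.

# Supplementary Material

## I Additional rMSM bounds

Define $L^0_{\gamma,m}$ as $L_{\gamma,m}$, but from the control group, and put $\tau'=\Lambda_2(1-\tau)$. Relabelling treatment in Proposition 1 gives the sharp bounds of $\nu^0=E(Y^0_1\mid T=1)$:
$$
\nu^{0-}=E(Y_1\mid T=0)-(\Lambda_1^{-1}-\Lambda_2^{-1})L^0_{1-\tau',m},\qquad
\nu^{0+}=E(Y_1\mid T=0)+(\Lambda_1^{-1}-\Lambda_2^{-1})L^0_{\tau',m}.
$$
The construction below approaches $\nu^{1+}$ and $\nu^{0-}$ simultaneously. The sharp ATE bounds are therefore $\mu^{1-}-\mu^{0+}$ and $\mu^{1+}-\mu^{0-}$.

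## II Proofs of main results

### II.1 Proof of Proposition 1

Take any distribution in the model, with outcome side $G$. Since $E(\lambda\mid T=1)=1$, for every $q$,
$$
\nu^1-E(Y_1\mid T=1)=E\{(\lambda-1)(\eta-q)\mid T=1\}\le(\Lambda_2-\Lambda_1)\int\rho_\tau(\eta,q)\,dG.
$$
Equality holds if $\lambda=\Lambda_2$ where $\eta>q$ and $\lambda=\Lambda_1$ where $\eta<q$.

Conversely, take $G\in\mathcal G_m$ and any mixing distribution $G^0$ that represents the control data. Let $T$ have its observed law. Let $B$ be binary, with $P(B=1\mid T=1)=1-\tau$ and $P(B=1\mid T=0)=\tau'$. Its density ratio is $\Lambda_2$ at $B=1$ and $\Lambda_1$ at $B=0$.

Order the laws $F$ by $\eta(F)$, splitting ties at random. Given $B=1$, draw $F^1$ from the upper fraction $1-\tau$ of $G$, and $F^0$ from the upper fraction $\tau'$ of $G^0$. Given $B=0$, use the remaining fractions. Make $F^0$, $F^1$ and $T$ independent given $B$. Set $U=(B,F^0,F^1)$, and draw the potential replicates independently from $F^0$ and $F^1$.

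This distribution satisfies (1) and (4) and reproduces the data. It attains equality above at a $\tau$-quantile $q$, and likewise attains the lower bound of $\nu^0$ for $G^0$. Taking suprema over $G$ and $G^0$, and then replacing $Y$ by $-Y$, completes the proof. ∎

### II.2 Proof of Proposition 2

Products of functions in $\mathcal H_j$ and $\mathcal H_k$ lie in $\mathcal H_{j+k}$. All members of $\mathcal G_m$ give the same integral to each function in $\mathcal H_m$.

Let $G$ be complete of order $k$, and let $G'\in\mathcal G_m$. The identity map on $\mathcal H_k$ extends to an isometry
$$
J:L^2(G)\to L^2(G'),\qquad J1=1. \tag{S1}
$$
This step needs only $m\ge2k$.

If $m\ge2k+2$, the two norms also agree on $\mathcal H_{k+1}$. A sequence in $\mathcal H_k$ that converges to $\phi\in\mathcal H_{k+1}$ under $G$ then does so under $G'$, and so $J\phi=\phi$. It follows that $J(\bar g a)=\bar g\,Ja$ for $\bar g\in\mathcal H_1$ and $a\in\mathcal H_k$. Because $\bar g$ is bounded, this extends to all $a\in L^2(G)$.

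By iteration, $J$ fixes every finite product of elements of $\mathcal H_1$. Since $J$ preserves integrals, the bounded variables $\bar g(F)$ have the same mixed moments under $G$ and $G'$. These variables generate the $\sigma$-field, so $G'=G$.

For any $G\in\mathcal G_m$, the expectation in (5) equals $\int(\bar g-\bar h)^2dG$. Completeness therefore implies (5). Conversely, (5) makes the closure of $\mathcal H_k$ invariant under multiplication by $\mathcal H_1$. That closure then contains the algebra generated by $\mathcal H_1$, which is dense by the monotone class theorem. ∎

### II.3 Proof of Proposition 3(a)

We identify $L^2(G_H)$ with $L^2(H)$.

**The inequalities (7).** In (E), the first inequality holds exactly when the support of $\kappa$ is bounded above.

In (L), write the error density as $e^{-V}$ with $V$ convex. If $V$ is finite on a right half-line with slope at most $M$, the first inequality holds with $C=e^{M(\theta'-\theta)}$. Otherwise $V(y)/y\to\infty$ as $y\to\infty$, so $E(e^{s\varepsilon})<\infty$ for all $s>0$. The inequality then fails, since it would give $e^{s\theta'}\le Ce^{s\theta}$ for all $s>0$.

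The second inequality is handled by reflection. When either holds, $C$ can be chosen uniformly on compact parameter sets.

**Completeness.** For $\psi\in L^{4/3}(H)$, the function $z\mapsto\int e^{z\theta}\psi\,dH$ is entire by Hölder's inequality. We use the following fact repeatedly.

> **(U)** If this function vanishes on a set with a finite limit point, then $\psi=0$. If $H$ has compact support, vanishing on $\{0,1,2,\dots\}$ or on its negative is also enough.

The first claim follows from Fourier uniqueness. The second follows from the Weierstrass theorem in the variable $e^{\pm\theta}$.

Suppose that $\psi\in L^{4/3}(H)$ annihilates $\mathcal H_1$. In (E), $\int e^{\theta y-A(\theta)}\psi\,dH$ vanishes on the support of $\kappa$ by continuity. In (L), $E(e^{it\varepsilon})\int e^{it\theta}\psi\,dH=0$, and the first factor is nonzero near $t=0$. In both cases (U) gives $\psi=0$.

Thus $\mathcal H_1$ is dense in $L^4(H)$, and hence in $L^2(H)$. Proposition 2 now settles the case $b=2$. The other cases need two lemmas.

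**Lemma S1.** *An entire function $\varphi$ is bounded on the right half-plane under either of the following conditions.*

*(i) $|\varphi(x+iy)|\le Ce^{Mx^2}$, and $\varphi$ is bounded on $[0,\infty)$.*

*(ii) $|\varphi(x+iy)|\le Ce^{M|x|}$, and $\varphi$ is bounded on $\{0,1,2,\dots\}$.*

*Proof.* For (i), enlarge $C$ so that it bounds $|\varphi|$ on $[0,\infty)$. For $\epsilon>0$, the function $\varphi(z)e^{i\epsilon z^2}$ has modulus at most $Ce^{x(Mx-2\epsilon y)}$. It is thus bounded by $C$ on the part of the first quadrant where $2\epsilon y\ge Mx$.

The rest of the quadrant is a sector of opening less than $\pi/2$. There the function has order at most two and is bounded by $C$ on both edges. The Phragmén–Lindelöf theorem bounds it by $C$ inside. Let $\epsilon\to0$, and treat the fourth quadrant with $e^{-i\epsilon z^2}$.

For (ii), we use Cartwright's theorem (Boas, 1954, Section 10.2). It states that a function analytic on $x\ge0$, of modulus at most $Ce^{Mx+\beta|y|}$ with $\beta<\pi$, is bounded on $[0,\infty)$ if it is bounded at the nonnegative integers. This reduces (ii) to (i). ∎

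Now fix $G'\in\mathcal G_m$ with $m\ge2$. Let $J:L^2(H)\to L^2(G')$ be the isometry (S1) for $k=1$, with adjoint $J^*$. Put $a_c=1\{\theta\le c\}$.

**Lemma S2.** *If $Ja_c$ is an indicator for every $c$, then $G'=G_H$.*

*Proof.* Since $J$ preserves inner products and $J1=1$, these indicators are nested and have the same means as the $a_c$. So $J$ maps each finite partition into intervals to a partition with the same probabilities. It therefore preserves the joint laws of step functions, and by $L^2$ approximation those of all elements of $L^2(H)$. As $J$ fixes $\mathcal H_1$, the variables $\bar g(F)$ have the same joint laws under $G_H$ and $G'$. ∎

**Positivity.** Let $\mathcal C$ be the closure in $L^2(H)$ of $\{\bar g\in\mathcal H_1:g\ge0\}$. Then $J\phi\ge0$ for every $\phi\in\mathcal C$.

If $b=1$, reflect if necessary so that the first inequality in (7) is the one that fails. Define $e_z(\theta)=w(\theta)e^{z\theta}$ and an index set $I$ as follows.

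- In (E), let $I=\mathbb Z$ and $w(\theta)=e^{\theta y_0-A(\theta)}$, where $y_0$ is in the support of $\kappa$.
- In (L), let $I=\mathbb R$ and $w=1$.

We claim that
$$
e_s\in\mathcal C\quad\text{for all }s\in I\text{ if }b=0,\qquad\text{and for all nonnegative }s\in I\text{ if }b=1. \tag{S2}
$$
In (E), the point $y_0+s$ lies in the support of $\kappa$. Let $g$ be the indicator of a shrinking neighbourhood of this point, divided by its $\kappa$-measure. Then $\bar g\to e_s$ uniformly on the support of $H$. In (L), take $g(y)=\min(e^{sy},N)/E(e^{s\varepsilon})$ and let $N\to\infty$. This proves (S2).

The map $z\mapsto e_z$ is entire with values in complex $L^2(H)$. The norm of $e_{x+iy}$ is at most $Ce^{M|x|}$ in (E) and at most $Ce^{Mx^2}$ in (L). By the Cauchy–Schwarz inequality, both functions $\varphi$ below meet the corresponding growth condition of Lemma S1.

**The case $b=1$, $m\ge3$.** Three replicates give
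$$
\int\bar g\,(Ja)^2dG'=\int\bar g\,a^2dH
$$
for $\bar g,a\in\mathcal H_1$. Since $\bar g$ is bounded, this extends to all $a\in L^2(H)$.

Fix $c$ and a measurable set $B$ of laws. Put $v=1_B\min\{(Ja_c)^2,1\}$ and $\psi=J^*v$. For $\phi=\bar g$ with $g\ge0$,
$$
0\le\int\phi\psi\,dH=\int v\,J\phi\,dG'\le\int\phi\,a_c\,dH.
$$
By continuity, the same holds for all $\phi\in\mathcal C$. Take $\phi=e_s$ and multiply by $e^{-sc}$. It follows that
$$
\varphi(z)=\int_{\theta>c}w(\theta)e^{z(\theta-c)}\psi(\theta)\,dH(\theta)
$$
has modulus at most $\int w(1+|\psi|)\,dH$ at every nonnegative $s\in I$.

By Lemma S1, $\varphi$ is bounded on the right half-plane. It is also bounded on the left half-plane, and it tends to zero along the negative real axis. Liouville's theorem gives $\varphi=0$, so $\psi=0$ on $\{\theta>c\}$ by (U). Therefore
$$
\int_B\min\{(Ja_c)^2,1\}(1-Ja_c)\,dG'=\int\psi(1-a_c)\,dH=0.
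$$
Since $B$ is arbitrary, $Ja_c$ is an indicator, and Lemma S2 applies.

**The case $b=0$, $m\ge2$.** Extend $J$ complex-linearly. For $t\in I$ and a measurable set $B$, put
$$
\varphi(z)=\int_B Je_{t+z}\,Je_{-z}\,dG'.
$$
For $z\in I$, both factors are nonnegative by (S2). Hence
$$
0\le\varphi(z)\le\int e_{t+z}e_{-z}\,dH=\int e_te_0\,dH.
$$
Lemma S1, applied to $\varphi(z)$ and $\varphi(-z)$, shows that $\varphi$ is bounded and therefore constant. Taking $t=s+s'$ and comparing $z=-s'$ with $z=0$ gives
$$
\int_BJe_s\,Je_{s'}\,dG'=\int_BJe_{s+s'}\,Je_0\,dG',\qquad s,s'\in I. \tag{S3}
$$

Define the bounded self-adjoint operator $Ka=J^*(1_BJa)$. By (S3), the function $Ke_s-e^{s\theta}Ke_0\in L^{4/3}(H)$ integrates to zero against every $e_{s'}$. It vanishes by (U). Thus $Ke_s=\chi e_s$, where $\chi=(Ke_0)/w$.

The $e_s$ span a dense subspace of $L^2(H)$, again by (U). Passing to almost everywhere convergent subsequences gives $Ka=\chi a$ for all $a\in L^2(H)$. Consequently
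$$
\int_BJa_c\,(1-Ja_c)\,dG'=\int\chi a_c(1-a_c)\,dH=0.
$$
Since $B$ is arbitrary, $Ja_c$ is an indicator, and Lemma S2 applies. ∎

Log-concavity was used only to relate $b$ to the finiteness of $E(e^{s\varepsilon})$. This also proves the third remark after Proposition 3.

### II.4 Proofs of Propositions 3(b) and 6

Let $G$ be $G_H$ or $G^*$, as appropriate. Under $G$, the mean $\eta$ is atomless with interval support. The convex, coercive function $\Phi(x)=\int\rho_\tau(\eta,x)\,dG$ therefore has a unique minimizer $q$, which is interior to that support.

**A perturbation criterion.** Suppose that a signed measure $\Delta$ satisfies $G+\beta\Delta\in\mathcal G_m$ for small $\beta>0$, and that $\eta$ is bounded $|\Delta|$-almost everywhere. Since $\Delta$ annihilates $1$ and $\eta$, the perturbed loss is $\Phi+\beta D$, where
$$
D(x)=\int(\eta-x)_+\,d\Delta
$$
is bounded and continuous.

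If $D(q)>0$, then $D$ is bounded below by a positive constant near $q$. Away from $q$, the same is true of $\Phi-\Phi(q)$. Hence $L_\tau(G+\beta\Delta)>L_\tau(G)$ for small $\beta$.

**Construction of $\Delta$.** Suppose that $F\le CF'$ for components with $\eta(F)<\eta(F')$ near $q$. Put $\epsilon=1/C$ and $F^{(t)}=(1-t)F+tF'$. This is a probability law for $t\in[0,1+\epsilon]$. If also $F'\le CF$, it is a probability law for $t\in[-\epsilon,1+\epsilon]$.

Choose a law $\xi$ for $t$ that has an atom at $1+\epsilon$ and shares its first $m$ moments with Bernoulli$(1/2)$.

- For $m=2$, use the law with mean $1/2$ on the two points $1+\epsilon$ and $\epsilon/(1+2\epsilon)$.
- For $m=3$, when both inequalities hold, put mass $1/\{2(1+2\epsilon)^2\}$ at each of $-\epsilon$ and $1+\epsilon$, and the rest at $1/2$.

For small $d>0$, draw $F$ from $G$ conditioned on $\eta\in(q-2d,q-d)$. Independently, draw $F'$ from $G$ conditioned on $\eta\in(q-\epsilon d/(1+\epsilon),q)$. Then $\eta(F^{(1+\epsilon)})>q$.

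Let $G_0$ and $G_1$ be the laws of $F^{(t)}$ when $t$ follows Bernoulli$(1/2)$ and $\xi$, respectively. Put $\Delta=G_1-G_0$. The measure $(F^{(t)})^{\otimes m}$ is a polynomial of degree at most $m$ in $t$, and $G_0$ is dominated by a multiple of $G$. Hence $G+\beta\Delta\in\mathcal G_m$ for small $\beta$. Only $G_1$ charges $\{\eta>q\}$, so $D(q)>0$.

After a reflection if necessary, this proves Proposition 3(b) for $(b,m)=(1,2)$ and $(2,3)$. It also proves Proposition 6(a), with $C=\Gamma_2/\Gamma_1$. Smaller $m$ follow because $L_{\tau,m}$ is nonincreasing in $m$.

It remains to treat $b=0$ and $m=1$. By Jensen's inequality, $L_{\tau,1}=L_\tau(G_H)$ would force almost every $F_\theta$ to lie on one side of $q$. This fails for components whose mean is slightly below $q$.

**Binary outcomes.** Let $\psi$ be the residual of $(\eta-q)_+$ after projection in $L^2(G)$ onto polynomials in $\eta$ of degree at most $m$. It is bounded and nonzero. The measure $\Delta=\psi G$ meets the criterion, with $D(q)=\int\psi^2dG>0$.

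**Proof of Proposition 6(b).** For $\sigma=\pm1$, let $F_{\sigma,t}$ give mass $1/3+\epsilon t\pm\sigma\epsilon t/2$ to $y=\pm1$, and mass $1/3-2\epsilon t$ to $y=0$. Its mean is $\sigma\epsilon t$.

Define $G^*$ by a uniform $\sigma$ and an independent $t\sim\text{Bernoulli}(p)$, with $p<1/4$. Its three components are affinely independent, so $G^*$ is complete of order one. By Proposition 2, $0<L_{\tau,4}\le\epsilon p/2$.

Now change the law of $t$. Give mass $1/4$ to each of $\pm\sqrt p/2$. Give the remaining half to a two-point law whose first three moments are $(2p,7p/4,2p)$, which exists because the implied variance is positive. The new $t$ has moments $(p,p,p)$, as before.

For small $\epsilon$, all components are probability laws and $G^*$ satisfies (2). Hence $L_{\tau,3}\ge\min(\tau,1-\tau)\epsilon\sqrt p/4$. The ratio $L_{\tau,3}/L_{\tau,4}$ diverges as $p\to0$. ∎

### II.5 Proofs of Propositions 4 and 5

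**Proof of Proposition 4.** Put $r=\eta-q-\bar g^2+\bar h^2$. Under $F^{\otimes4}$, the product $R_{12}R_{34}$ has mean $r(F)^2$. Subadditivity of the check function gives
$$
\rho_\tau(\eta,q)\le\tau\bar g^2+(1-\tau)\bar h^2+|r|
\le\tau\bar g^2+(1-\tau)\bar h^2+\frac{r^2}{2c}+\frac c2=\int S\,dF^{\otimes4}.
$$
Integrating against any $G\in\mathcal G_m$ proves validity.

For the last claim, let $q$ be a $\tau$-quantile of $\eta$ under $G^*$. Take $\bar g\to(\eta-q)_+^{1/2}$ and $\bar h\to(q-\eta)_+^{1/2}$ in $L^4(G^*)$, so that $r\to0$ in $L^2(G^*)$. Then let $c\to0$. ∎

**Proof of Proposition 5(a).** By the Vapnik–Chervonenkis inequality, there is a distribution-free sequence $d_n\to0$ that bounds the uniform error of the empirical distribution function on $\mathbb R^m$ with probability at least $1-\alpha/n^2$.

Consider all $G$ with $\iint y^2dF\,dG\le M$ whose $m$-replicate distribution function is within $d_n$ of the empirical one. Let $\hat L_n$ be the supremum of $L_\tau(G)$ over this set, or zero if it is empty. Coverage is immediate. By the Borel–Cantelli lemma, almost surely $\hat L_n\ge L_{\tau,m}$ for all large $n$.

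Let $G_n$ be near-maximizers. The sets $\{F:\int y^2dF\le R\}$ are compact in the Wasserstein-1 metric and have $G_n$-probability at least $1-M/R$. So every subsequence of $G_n$ has a weak limit point $G$, and this limit lies in $\mathcal G_m$.

The map $\eta$ is continuous in that metric, and $\int\eta^2dG_n\le M$. Along a convergent subsequence, therefore, $\int\rho_\tau(\eta,q)\,dG_n\to\int\rho_\tau(\eta,q)\,dG$ for each $q$. This gives $\limsup\hat L_n\le L_{\tau,m}$. ∎

**Proof of Proposition 5(b), upper bound.** It suffices to treat large $n$, using (a) otherwise. Let $k=\lfloor\log n/(20\log\log n)\rfloor$, and let $q$ range over $\{j/k:|j|\le k\}$.

The Jackson operator $\mathcal J_k$ maps $C[-1,1]$ to polynomials of degree at most $k$. It is positive, preserves constants, and satisfies $\mathcal J_k(|\cdot-\theta|)(\theta)\le C/k$ (DeVore and Lorentz, 1993, Chapter 7).

Put $f(\theta)=(\theta-q)_+^{1/2}$ and $p=\mathcal J_kf$. Both $|f(\theta')-f(\theta)|^2$ and $f(\theta)|f(\theta')-f(\theta)|$ are at most $|\theta'-\theta|$. Hence, on $[-1,1]$,
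$$
|p^2-f^2|\le2f|p-f|+|p-f|^2\le3C/k.
$$

Since $|p|\le\sqrt2$ on $[-1,1]$, Bernstein's growth inequality gives $|p(z)|\le\sqrt2(1+2|z|)^k$ for complex $z$. For a standard normal $Z$, set $g_0(y)=E\,p(y+iZ)$. Rotation invariance of the complex normal law shows that $g_0$ has mean $p(\theta)$ under $N(\theta,1)$. Also,
$$
|g_0(y)|\le\sqrt2\,(1+2|y|+2\sqrt k)^k.
$$
Thus $g(y)=g_0(y)1\{|y|\le\log n\}$ satisfies $|g|\le n^{1/16}$. The Cauchy–Schwarz inequality and the normal tail bound give $|\bar g(F_\theta)-p(\theta)|\le1/n$ on $[-1,1]$.

Construct $h$ in the same way from $(q-\theta)_+^{1/2}$. Let $S_q$ be the statistic (8) with $c=1/k$, and let $\bar S_q$ be its sample mean. The fourth-moment bound gives $\operatorname{sd}(S_q)\le C_0kn^{1/4}$ for an absolute constant $C_0$. Set
$$
\hat L_n=\min_q\bar S_q+C_0kn^{-1/4}\sqrt{(2k+1)/\alpha}.
$$
Coverage follows from Proposition 4, Chebyshev's inequality and a union bound.

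In the normal submodel, $r=O(1/k)$ uniformly. At the grid point nearest a $\tau$-quantile of $H$, we therefore have $E(S_q)\le L_\tau(G_H)+O(1/k)$. The sampling terms are $o(1/k)$, which proves the rate.

**Proof of Proposition 5(b), lower bound.** For even $k$, there are symmetric laws $\xi_0,\xi_1$ on $[-1,1]$ that share their first $k$ moments and satisfy $\int|\theta|\,d(\xi_1-\xi_0)\ge c_0/k$, with $c_0>0$ absolute (Cai and Low, 2011, Lemma 1). With $\beta=\min(\tau,1-\tau)$, let $H_j$ consist of $\beta\xi_j$, mass $\tau-\beta/2$ at $-1$, and mass $1-\tau-\beta/2$ at $1$.

Zero is a $\tau$-quantile of both laws. Their values of $L_\tau$ therefore differ by at least $\beta c_0/(2k)$. By Proposition 3, these are also their values of $L_{\tau,4}$.

Twice the average of the four replicates is sufficient and has law $N(2\theta,1)$. Its Hermite expansion bounds the total variation distance for one unit by $(\sum_{j>k}4^j/j!)^{1/2}$. This is $o(1/n)$ when $k\sim3\log n/\log\log n$. A limit with coverage under $H_1$ must then overshoot by at least $\beta c_0/(2k)$ under $H_0$, with probability at least $1-\alpha-o(1)$. ∎

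### II.6 Proof of Proposition 7

Take two models with the same observed distribution, and let $F$ denote the law of $W_1$ given $U$. For an event $B$ determined by $(T,Y)$, let $G_B$ and $G'_B$ be the measures $P(F\in\cdot\,,B)$ in the two models.

By conditional independence, both $G_B+G'_{B^c}$ and $G'_B+G'_{B^c}$ represent the law of $(W_1,\dots,W_m)$. Uniqueness of the representation gives $G_B=G'_B$. So the joint law of $(F,T,Y)$ is identified.

By injectivity, $F$ and $U$ generate the same $\sigma$-field. Hence $\mu^t=E\{E(Y\mid T=t,F)\}$ is identified for $t=0,1$. ∎
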